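# Second-Order Adjoint Inclusions and the Limits of the Pointwise Second-Order Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Frankowska and Hoehener proved a pointwise second-order maximum principle for the Mayer problem, in which the matrix adjoint starts from a superjet of the cost. We ask which compact convex sets of matrices can replace this superjet and the Hessian of the Hamiltonian, if one adjoint must still serve almost all times and all critical directions. The final point is free, and the data have Lipschitz first derivatives in the state.

It is sufficient that each set contain, for every half-space, a quadratic majorant on that half-space of the corresponding second-order directional derivative. When the costate is nonzero, we construct systems with a scalar control which show that this is also necessary, for half-spaces of the hyperplane orthogonal to the costate. For the sets replacing the Hessian of the Hamiltonian, the equivalence assumes twice directional differentiability and requires the principle on every horizon.

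With Clarke's generalized Hessians, the principle holds when the critical velocities lie in a plane transported by the linearized flow, and it can fail in dimension three. For two-sided directions it holds in every dimension. The integral inequality behind the smooth principle can fail already in the planar case.

**Key words:** Optimal control; Second-order maximum principle; Jacobson condition; Superjets; Generalized Hessians.

**AMS subject classification:** 49K15, 49J52.

## 1 Introduction

We study the problem

$$
\text{Minimize } \varphi(x(1))\quad\text{subject to}\quad \dot x(t)=f(t,x(t),u(t)),\ \ u(t)\in U(t)\ \text{ a.e.},\ \ x(0)=x_0, \tag{P}
$$

with state in $\mathbb R^n$ and $U(t)\subset\mathbb R^m$. Let $(\bar x,\bar u)$ be a strong local minimizer, $\bar p$ its costate and $\mathcal H(t,x,p,u)=\langle p,f(t,x,u)\rangle$. The symbol $[t]$ indicates evaluation along $(\bar x,\bar p,\bar u)$. Pontryagin's principle places $\bar u(t)$ in the set $\bar U(t)$ of maximizers of $\mathcal H(t,\bar x(t),\bar p(t),\cdot)$ over $U(t)$, but does not distinguish between these maximizers.

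Frankowska and Hoehener [6] gave a finer test. Suppose that $f$ is of class $C^2$ in $x$, take a superjet $(\nabla\varphi(\bar x(1)),\Psi)$ of $\varphi$ at $\bar x(1)$, and solve

$$
\dot W+f_x[t]^TW+Wf_x[t]=-\mathcal H_{xx}[t],\qquad -W(1)=\Psi. \tag{1.1}
$$

Set

$$
\Delta(t,u):=\Big(f(t,\bar x(t),u)-f[t],\ \big(f_x(t,\bar x(t),u)-f_x[t]\big)^T\bar p(t)\Big).
$$

By [6, Thm. 3.1], for a.e. $t$ the inequality

$$
\langle \xi+W(t)v,v\rangle\le 0 \tag{1.2}
$$

holds for all $(v,\xi)\in\operatorname{co}\Delta(t,\bar U(t))$. It is obtained by localizing the integral inequality

$$
\int_0^1\langle \xi(t)+W(t)v(t),y(t)\rangle\,dt\le0,\qquad \dot y=f_x[t]y+v,\quad y(0)=0, \tag{1.3}
$$

where $(v(t),\xi(t))=\Delta(t,u(t))$ and $u$ is any measurable selection of $\bar U$. For data that are smooth in $u$, [6, Thm. 3.6] gives (1.2) for critical tangents to $U(t)$, and so extends Jacobson's inequality [9] to boundary controls. Earlier conditions of this type are due to Gabasov and Kirillova [7] and to Lou [11].

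The first-order principle admits a set-valued version, in which derivatives are replaced by compact convex sets and a single costate still works [5]. The corresponding extension of (1.1) is

$$
\dot W+f_x[t]^TW+Wf_x[t]\in\mathcal Q(t)\ \text{ a.e.},\qquad -W(1)\in\mathcal A. \tag{1.4}
$$

For which compact convex sets $\mathcal A$ and $\mathcal Q(t)$ does optimality force some solution of (1.4) to satisfy (1.2)?

We consider data of class $C^{1,1}$ in the state. To describe the answer, suppose that the dynamics are smooth, that $\mathcal Q(t)=\{-\mathcal H_{xx}[t]\}$ and that $\bar p\neq0$. Then $\mathcal A$ works for all control systems **if and only if, on each half-space of $\bar p(1)^\perp$, some element of $\mathcal A$ majorizes the lower second-order directional derivative of $\varphi$**. Such a set need not contain a superjet. However, a set that still works after an idle state variable is added must contain a majorant on the whole hyperplane. In that sense the hypothesis of [6] is essentially optimal among conditions that do not depend on the dimension. There is a parallel criterion for $\mathcal Q(t)$.

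The obvious candidates in (1.4) are the generalized Hessians of Hiriart-Urruty, Strodiot and Nguyen [8], that is, Clarke's generalized Jacobians of the gradients. Their optimality conditions, like the later ones in [1, 12], test one critical direction at a time. At an unconstrained minimum in $\mathbb R^n$, one matrix serves all directions by Bony's maximum principle [4]. The closest earlier work on the relation with jets is by Barbet, Daniilidis and Soravia [3]. They showed that, in two variables, the generalized Hessian may contain no subjet matrix and hence, changing signs, no superjet matrix. Thus [6] does not yield a principle with generalized Hessians even in the plane.

We prove that such a principle does hold when the critical velocities, transported to time $1$ by the linearized flow, lie in a fixed plane. It also holds for two-sided critical directions in any dimension, which covers Jacobson's original interior setting. For boundary controls it can fail in dimension three. Moreover, in the planar case it can happen that no solution of (1.4) satisfies (1.3), so the pointwise condition needs a different proof. Ours selects the matrices backward in time, with one fixed point argument for each needle.

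Section 2 contains the notation and assumptions, and Section 3 the results. Variations are constructed in Section 4. Sections 5 and 6 prove the optimality conditions and their sharpness. We do not treat final constraints or the initial transversality condition of [6].

## 2 Problem statement and notations

### 2.1 Preliminaries

We write $\mathbf S(n)$ for the symmetric $n\times n$ matrices, $Azz$ for $\langle Az,z\rangle$, and $\mathbb B$ for the open unit ball. *Homogeneous* means positively homogeneous of degree two. Standard facts on measurable selections, Castaing representations and integrals of set-valued maps are taken from [2, Ch. 8].

Let $\nabla\psi$ be $\Lambda$-Lipschitz near $x$. Define

$$
\delta_h\psi(x;z):=\frac2{h^2}\big(\psi(x+hz)-\psi(x)-h\langle\nabla\psi(x),z\rangle\big),
$$

and let $\psi''_-(x;z)$ and $\psi''_+(x;z)$ be its lower and upper limits as $h\to0+$. For $|z|,|z'|\le R$ and small $h$,

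$$
|\delta_h\psi(x;z)-\delta_h\psi(x;z')|\le2\Lambda R|z-z'|. \tag{2.1}
$$

Hence $\psi''_\pm(x;\cdot)$ are continuous and homogeneous. Also, $(\nabla\psi(x),\Psi)$ is a superjet exactly when $\Psi zz\ge\psi''_+(x;z)$ for all $z$.

**Definition.** Let $E\subset\mathbb R^n$ be a subspace. A *half-space of $E$* is a set $\{z\in E\mid\langle e,z\rangle>0\}$ with $e\in E\setminus\{0\}$. A nonempty set $\mathcal B\subset\mathbf S(n)$ *dominates a function $g$ on the half-spaces of $E$* if, for each half-space $P$ of $E$, there is $B\in\mathcal B$ with $Bzz\ge g(z)$ for all $z\in P$.

We shall use three elementary facts.

**(F1)** Consider a family of affine functions on a nonempty compact convex set in finite dimensions. If every finite nonnegative combination of them is nonnegative somewhere on the set, then they are all nonnegative at a common point. Indeed, by compactness the family may be assumed finite, and one then separates the image of the set from the nonnegative orthant.

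Consequently, a nonempty compact convex $\mathcal B$ dominates a homogeneous $g$ on the half-spaces of $E$ if and only if

$$
\sum_j g(z_j)\le\max_{B\in\mathcal B}\sum_jBz_jz_j \tag{2.2}
$$

for every finite family $(z_j)$ contained in a half-space of $E$.

**(F2)** Let $\Omega_0$ and $\Omega_1\ge0$ be continuous on a compact set, with $\Omega_0>0$ wherever $\Omega_1=0$. Then $\Omega_0+K\Omega_1>0$ on that set for all large $K$.

**(F3)** For a compact convex $\mathcal B$, say that a $C^{1,1}$ function *has Hessians in $\mathcal B$* if its Hessian belongs to $\mathcal B$ a.e. It is equivalent to ask this of all its mollifications. The property is therefore preserved by averages and by locally uniform limits. If $g$ has it on $\mathbb R^n$ and $T$ is linear, then $g\circ T$ has Hessians in $T^T\mathcal BT$.

Finally, let $\partial^2_\varepsilon\psi(x)$ be the closed convex hull of the Hessians of $\psi$ at those points of $x+\varepsilon\mathbb B$ where $\nabla\psi$ is differentiable. The *generalized Hessian* is $\partial^2\psi(x):=\bigcap_{\varepsilon>0}\partial^2_\varepsilon\psi(x)$.

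### 2.2 Problem statement and assumptions

A process $(\bar x,\bar u)$ is a *strong local minimizer* if it is optimal among the processes whose trajectories are sufficiently close to $\bar x$ in the uniform norm. We make the following assumptions on the reference process.

**(H)** There are $\rho,c>0$ and $l\in L^1(0,1)$ such that:

- **(a)** $U$ is measurable with nonempty closed values, $f$ is measurable in $t$ and continuous in $u$, and the sets $f(t,x,U(t))$ are closed. For $u\in U(t)$ we have $|f(t,x,u)|\le c(1+|x|)$, and $f(t,\cdot,u)$ is $k_R(t)$-Lipschitz on each ball $R\mathbb B$, with $k_R\in L^1(0,1)$.
- **(b)** For $u\in U(t)$, the derivative $f_x(t,\cdot,u)$ exists and is $l(t)$-Lipschitz on $\bar x(t)+\rho\mathbb B$. The map $f_x(t,\bar x(t),\cdot)$ is continuous and bounded by $c$ on $U(t)$.
- **(c)** $\varphi$ has a Lipschitz gradient on $\bar x(1)+\rho\mathbb B$.

Parts (a) and (b) are the assumptions of [6] on the dynamics, without second differentiability. Under (a), the relaxation theorem [2, Thm. 10.4.4] says that every solution of $\dot x\in\overline{\operatorname{co}}\,f(t,x,U(t))$, $x(0)=x_0$, is a uniform limit of trajectories of (P). A strong local minimizer is thus also locally optimal among relaxed trajectories.

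We call $F(t,x):=f(t,x,\bar u(t))$ the *frozen field*. Define $Y$, $\bar p$ and $L_t$ by

$$
\dot Y=f_x[t]Y,\quad Y(1)=\mathrm{Id},\qquad Y(t)^T\bar p(t)=-\nabla\varphi(\bar x(1)),\qquad L_t(x):=-\langle\bar p(t),F(t,x)\rangle .
$$

One cone of critical directions will cover both pointwise theorems of [6]. Put $r(t,u):=\mathcal H[t]-\mathcal H(t,\bar x(t),\bar p(t),u)$. For $w\in\mathbb R^{2n}$ and $h>0$, let

$$
\omega_h(t,w):=\inf_{u\in U(t),\ \theta\in[0,1]}\Big\{\theta+\Big|\frac\theta h\Delta(t,u)-w\Big|+\frac\theta{h^2}|r(t,u)|\Big\}. \tag{2.3}
$$

Define

$$
\mathcal C(t):=\Big\{w\ \Big|\ \lim_{h\to0+}\omega_h(t,w)=0\Big\},\qquad\mathcal K(t):=\overline{\operatorname{co}}\,\mathcal C(t).
$$

The set $\mathcal C(t)$ contains $0$, and rescaling $h$ shows that it is a cone.

**Remark 2.1.** a) If $r(t,u)=0$, then $\Delta(t,u)\in\mathcal C(t)$: take $\theta=h$. At a minimizer, therefore, $\operatorname{co}\Delta(t,\bar U(t))\subset\mathcal K(t)$ a.e.

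b) Let $\Delta(t,\cdot)$ be differentiable at $\bar u(t)$. Suppose that $u_s=\bar u(t)+s\eta+o(s)\in U(t)$ and $r(t,u_s)=o(s^2)$ as $s\to0+$. Then $\Delta_u(t,\bar u(t))\eta\in\mathcal C(t)$. To see this, put $\varepsilon(h)=\sup_{0<s\le\sqrt h}|r(t,u_s)|/s^2$, and take $\theta=\sqrt h+\sqrt{\varepsilon(h)}$ and $u=u_{h/\theta}$ in (2.3). By Taylor's formula, this applies to the directions in [6, Thm. 3.6].

A subspace $E$ *carries the critical velocities* if $v\in Y(t)E$ for a.e. $t$ and all $(v,\xi)\in\mathcal K(t)$. By (2.3), $\langle\bar p(t),v\rangle=0$ on $\mathcal K(t)$. So $E=\bar p(1)^\perp$ is always allowed, and then $Y(t)E=\bar p(t)^\perp$.

## 3 Second-order necessary optimality conditions and their sharpness

### 3.1 General case

A pair $(\mathcal A,\mathcal Q)$ is *admissible* if $\mathcal A$ and all $\mathcal Q(t)$ are nonempty compact convex subsets of $\mathbf S(n)$, and $\mathcal Q$ is measurable and integrably bounded. We look for an absolutely continuous solution $W:[0,1]\to\mathbf S(n)$ of (1.4) such that

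$$
\max_{(v,\xi)\in\mathcal K(t)}\langle\xi+W(t)v,v\rangle=0\qquad\text{a.e. in }[0,1]. \tag{3.1}
$$

**Theorem 3.1.** *Let $(\bar x,\bar u)$ be a strong local minimizer satisfying (H), let $E$ carry the critical velocities, and let $(\mathcal A,\mathcal Q)$ be admissible. Assume that*

*(i) $\mathcal A$ dominates $\varphi''_-(\bar x(1);\cdot)$ on the half-spaces of $E$;*

*(ii) for a.e. $t$, $\mathcal Q(t)$ dominates $(L_t)''_+(\bar x(t);\cdot)$ on the half-spaces of $Y(t)E$.*

*Then some solution of (1.4) satisfies (3.1).*

The maximality condition of [6, Thm. 3.1] follows by taking singletons. If the cost is only differentiable, first replace it by its local quadratic majorant with Hessian $\Psi+\varepsilon\,\mathrm{Id}$, and then let $\varepsilon\to0$.

For the converse we keep $F$, $\varphi$ and $\bar x$ fixed and vary the other available velocities. A *test system* has the form

$$
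\dot x=F(t,x)+u\,\big(v(t)+M(t)(x-\bar x(t))\big),\qquad u\in[0,1],\quad x(0)=x_0, \tag{3.2}
$$

with $v$ and $M$ continuous and $\langle\bar p(t),v(t)\rangle\equiv0$. Its process $(\bar x,0)$ satisfies (H) and has the same $\bar p$, $Y$ and $L_t$. Every control maximizes its Hamiltonian.

We say that (3.2) *refutes* $(\mathcal A,\mathcal Q)$ if $(\bar x,0)$ is a strong local minimizer and no solution of (1.4) satisfies Jacobson's inequality

$$
\langle M(t)^T\bar p(t)+W(t)v(t),v(t)\rangle\le0\quad\text{a.e.} \tag{3.3}
$$

For $T\in(0,1]$, the *truncated problem* is posed on $[0,T]$ with the linear cost $-\langle\bar p(T),x(T)\rangle$.

**Theorem 3.2.** *Let $(\bar x,\bar u)$ be a process satisfying (H), with $\nabla\varphi(\bar x(1))\ne0$, and let $(\mathcal A,\mathcal Q)$ be admissible.*

*(i) If $\mathcal A$ does not dominate $\varphi''_-(\bar x(1);\cdot)$ on the half-spaces of $\bar p(1)^\perp$, then some test system refutes $(\mathcal A,\mathcal Q)$.*

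*(ii) Suppose that the times at which $\mathcal Q(t)$ does not dominate $(L_t)''_-(\bar x(t);\cdot)$ on the half-spaces of $\bar p(t)^\perp$ do not form a null set. Then, for some truncated problem, a test system refutes $(\{0\},\mathcal Q)$.*

Call an admissible pair *universal* for $(F,\varphi,\bar x)$ if the conclusion of Theorem 3.1 holds for every control system satisfying (H) in which $\bar x$ is strongly locally optimal with frozen field $F$.

**Corollary 3.3.** *Make the assumptions of Theorem 3.2.*

*(a) Let $F(t,\cdot)$ be twice differentiable at $\bar x(t)$ and $\mathcal Q(t)=\{-\mathcal H_{xx}[t]\}$ a.e. Then $(\mathcal A,\mathcal Q)$ is universal if and only if $\mathcal A$ dominates $\varphi''_-(\bar x(1);\cdot)$ on the half-spaces of $\bar p(1)^\perp$.*

*(b) Let $(L_t)''_-=(L_t)''_+$ at $\bar x(t)$ a.e. Then $(\{0\},\mathcal Q)$ is universal for all truncated problems if and only if, for a.e. $t$, $\mathcal Q(t)$ dominates this derivative on the half-spaces of $\bar p(t)^\perp$.*

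*(c) In case (a), add a state variable that has zero frozen velocity and does not enter $F$ or $\varphi$, and border all matrices by zeros. The resulting pair is universal if and only if some $\Psi\in\mathcal A$ satisfies $\Psi zz\ge\varphi''_-(\bar x(1);z)$ on all of $\bar p(1)^\perp$.*

*Proof.* Parts (a) and (b) combine the two theorems. Part (c) follows from (a), because the half-space $\{z_{n+1}>0\}$ of $\bar p(1)^\perp\times\mathbb R$ projects onto $\bar p(1)^\perp$. $\square$

**Example 3.4.** In every dimension $d\ge2$, domination on half-spaces is strictly weaker than the existence of one majorant. Let $e_0,\dots,e_d\in\mathbb R^d$ be unit vectors with mutual inner products $-1/d$, and set

$$
\Psi_i=\frac{\mathrm{Id}-e_ie_i^T}{1-d^{-2}},\qquad\mathcal A=\operatorname{co}\{\Psi_0,\dots,\Psi_d\}.
$$

Then $\Psi_i\ge0$, $\Psi_ie_ie_i=0$, and $\Psi_ie_je_j=1$ for $j\ne i$. Fix $\gamma\in(\frac d{d+1},1)$. Take a homogeneous $g$, smooth away from $0$ and supported in narrow cones around the $e_j$, with $0\le g(z)\le\gamma|z|^2$ and $g(e_j)=\gamma$.

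If the cones are narrow enough, every half-space misses one of them, and $\Psi_i$ majorizes $g$ outside the $i$-th one. So $\mathcal A$ dominates $g$ on half-spaces. No $\Psi\in\mathcal A$ majorizes $g$ everywhere, since $\sum_j\Psi e_je_j=d<(d+1)\gamma$. Corollary 3.3(a) applies to the cost $\frac12g(z)+x_{d+1}$, with $\mathcal A$ bordered by zeros.

### 3.2 Case of generalized Hessians

We now take

$$
\mathcal A=\partial^2\varphi(\bar x(1)),\qquad\mathcal Q(t)=\partial^2L_t(\bar x(t)). \tag{3.4}
$$

This pair is admissible. For measurability, note that the support function of $\partial^2_\varepsilon L_t(\bar x(t))$ at $\Sigma\in\mathbf S(n)$ is the supremum of the means of $\operatorname{div}(\Sigma\nabla L_t)$ over countably many balls. By the divergence theorem, these means are integrals of $\nabla L_t$.

**Theorem 3.5.** *Let $(\bar x,\bar u)$ be a strong local minimizer satisfying (H), and consider (1.4) with the sets (3.4).*

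*(i) If a subspace of dimension at most two carries the critical velocities, then some solution satisfies (3.1). This applies whenever $n\le2$, and whenever $n=3$ and $\bar p\ne0$.*

*(ii) For every $n$, some solution satisfies (1.2) for a.e. $t$ and all $(v,\xi)\in\mathcal K(t)\cap(-\mathcal K(t))$.*

By Remark 2.1, part (ii) gives Jacobson's inequality for control-affine systems at almost every time at which $\bar u(t)$ is interior to $U(t)$. The next theorem shows that part (i) extends neither to dimension three nor to the integral inequality.

**Theorem 3.6.** *With the sets (3.4), each of the following occurs at a global minimizer of some problem satisfying (H).*

*(i) We have $n=3$, the system is linear and autonomous, $U=[0,1]^3$, and no solution of (1.4) satisfies (1.2) on $\Delta(t,\bar U(t))$ for a.e. $t$. The same occurs with $n=4$ and $\bar p\ne0$.*

*(ii) We have $n=3$ and $\bar p\ne0$, the cost is quadratic, the system is affine in $u\in[0,1]$, and no solution of (1.4) satisfies (1.3) for all measurable selections of $\bar U$.*

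Both constructions use the following $C^{1,1}$ function on $\mathbb R^2$, written in polar coordinates:

$$
\psi_0=\varrho^2\Big(\frac25\cos3\vartheta+\frac1{64}\cos6\vartheta-\frac25\Big).
$$

Its Laplacian equals $-(1+\cos3\vartheta)^2-\frac1{10}$. Let $v_j$ be the unit vector with angle $2\pi j/3$, for $j=1,2,3$. Then

$$
\psi_0(v_j)=\frac1{64},\qquad\sum_{j=1}^3Av_jv_j=\frac32\operatorname{tr}A\le-\frac3{20}\quad\text{for all }A\in\partial^2\psi_0(0). \tag{3.5}
$$

In particular, $\psi_0$ exhibits the phenomenon discovered in [3].

**Example 3.7.** Minimize $\psi_0(x(1))$, where $x(0)=0$, $u\in[0,1]$, and $\dot x=uv_j$ on the $j$-th third of $[0,1]$. For $\bar u=0$ we have $\bar p=0$ and $W\equiv-\Psi$, and (3.1) says that $\Psi v_jv_j\ge0$ for $j=1,2,3$. Every superjet passes this test, so [6, Thm. 3.1] does not exclude $\bar u$. By (3.5), Theorem 3.5(i) does.

## 4 Second-order variations

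For a bounded measurable path $z:[0,1]\to\mathbb R^n$ and small $h>0$, put

$$
J_h(z):=\delta_h\varphi(\bar x(1);z(1))+\int_0^1\delta_hL_t(\bar x(t);Y(t)z(t))\,dt .
$$

By (2.1), for paths bounded by $R$ and uniformly in small $h$,

$$
|J_h(z)-J_h(z')|\le CR\Big(|z(1)-z'(1)|+\int_0^1l(t)|z(t)-z'(t)|\,dt\Big). \tag{4.1}
$$

Suppose that $x=\bar x+hYz$ stays within distance $\rho$ of $\bar x$ and solves $\dot x=F(t,x)+d(t)$, $x(0)=x_0$. Then

$$
\frac d{dt}\langle\bar p,x-\bar x\rangle=-\frac{h^2}2\delta_hL_t(\bar x;Yz)+\langle\bar p,d\rangle .
$$

Integration gives the exact formula

$$
\varphi(x(1))-\varphi(\bar x(1))=\frac{h^2}2J_h(z)-\int_0^1\langle\bar p,d\rangle\,dt. \tag{4.2}
$$

In the rest of this section and in Section 5, $(\bar x,\bar u)$ is a strong local minimizer. We use the coordinates

$$
(a,b)=(Y(t)^{-1}v,\ Y(t)^T\xi),
$$

and write $\widehat{\mathcal K}(t)$ for the image of $\mathcal K(t)$.

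The infimum in (2.3) may be restricted to rational $\theta$ and to a Castaing representation of $U$. Thus $\omega_h$ is measurable in $t$, and approximate minimizers can be chosen measurably. Moreover $\omega_h$ is continuous in $h$, is $1$-Lipschitz in $w$, and satisfies $\omega_h(t,w)\le|w|$. So $\mathcal C(t)$ is the zero set of the Carathéodory function $\limsup_{h\to0+}\omega_h(t,w)$, and $\mathcal C$ is measurable with closed values.

**Lemma 4.1.** *Let $(v,\xi)$ be a finite sum of bounded measurable selections of $\mathcal C$, and let $z(t)=\int_0^ta$. Then*

$$
\liminf_{h\to0+}J_h(z)\ge2\int_0^1\langle b,z\rangle\,dt .
$$

*Proof.* Write $(v,\xi)=w_1+\dots+w_N$. For $h\le1$, choose measurable $(u_{j,h},\theta_{j,h})$ for which the expression in (2.3), with $w=w_j(t)$, is at most $\omega_h(t,w_j(t))+h$. Reset $\theta_{j,h}$ to $0$ wherever it exceeds $1/N$. Let $e_h(t)$ be the sum of the $N$ resulting expressions. These functions are uniformly bounded and tend to $0$ a.e., so $\int(1+l)e_h\to0$.

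Let $x_h$ be the relaxed trajectory defined by $x_h(0)=x_0$ and

$$
\dot x_h=F(t,x_h)+d_h,\qquad d_h=\sum_j\theta_{j,h}\big(f(t,x_h,u_{j,h})-F(t,x_h)\big).
$$

Put $y_h=x_h-\bar x$. As long as $|y_h|<\rho$, assumption (H)(b) gives

$$
\begin{aligned}
|\dot y_h-f_x[t]y_h-d_h|&\le l|y_h|^2,\\
|d_h-hv|&\le Ce_h\,(h+|y_h|+l|y_h|^2),\\
|\langle\bar p,d_h\rangle-h\langle\xi,y_h\rangle|&\le Ce_h\,(h^2+h|y_h|+l|y_h|^2).
\end{aligned}
$$

By Gronwall's lemma, the first two estimates imply $\|y_h\|_\infty=O(h)$, and then $\|y_h-hYz\|_\infty=o(h)$. The third gives $\int\langle\bar p,d_h\rangle=h^2\int\langle b,z\rangle+o(h^2)$. Since $\varphi(x_h(1))\ge\varphi(\bar x(1))$ for small $h$, the claim follows from (4.1) and (4.2). $\square$

A *packet* consists of times $t_1\le\dots\le t_k$ and pairs $(a_j,b_j)\in\widehat{\mathcal K}(t_j)$. Put $t_{k+1}=1$. For $\lambda\in\mathbb R^k$ let $z_0=0$, $\Gamma_0=0$ and

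$$
z_i:=\sum_{j\le i}\lambda_ja_j,\qquad\Gamma_i(\lambda):=\sum_{j\le i}\lambda_j\langle b_j,2z_{j-1}+\lambda_ja_j\rangle. \tag{4.3}
$$

Define also

$$
g_{i,h}(z):=\int_{t_i}^{t_{i+1}}\delta_hL_t(\bar x(t);Y(t)z)\,dt+\mathbf 1_{\{i=k\}}\,\delta_h\varphi(\bar x(1);z).
$$

**Proposition 4.2.** *There is a set $\mathcal T\subset(0,1)$ of full measure such that every packet with times in $\mathcal T$ satisfies*

$$
\liminf_{h\to0+}\sum_{i=1}^kg_{i,h}(z_i)\ge\Gamma_k(\lambda)\qquad\text{for all }\lambda\in\mathbb R^k_+. \tag{4.4}
$$

*Proof.* Take a Castaing representation of $\mathcal C$. Truncate each member to $0$ where its norm exceeds $N$, for $N=1,2,\dots$, and form all finite sums. In the coordinates $(a,b)$, this gives a countable family of bounded functions whose values are dense in $\widehat{\mathcal K}(t)$ for a.e. $t$. Let $\mathcal T$ consist of their common Lebesgue points in $(0,1)$ at which density holds.

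By (4.1), both sides of (4.4) are continuous in the $(a_j,b_j)$. We may therefore assume that $(a_j,b_j)=w^j(t_j)$ for members $w^j$ of the family. For small $\alpha>0$, apply Lemma 4.1 to

$$
(a^\alpha,b^\alpha)=\sum_j\frac{\lambda_j}\alpha\,\mathbf 1_{(t_j+(j-1)\alpha,\ t_j+j\alpha)}\,w^j .
$$

Replacing each $w^j$ by the constant $w^j(t_j)$ changes this function by $o(1)$ in $L^1$ as $\alpha\to0$. After the replacement, $2\int\langle b,z\rangle$ equals $\Gamma_k(\lambda)$. Hence $2\int\langle b^\alpha,z^\alpha\rangle\to\Gamma_k(\lambda)$.

The paths $z^\alpha$ are uniformly bounded. They converge to $0$ before $t_1$, to $z_i$ on $(t_i,t_{i+1})$, and to $z_k$ at time $1$. Since (4.1) is uniform in $h$, letting $\alpha\to0$ gives (4.4). $\square$

## 5 Proofs of the second-order optimality conditions

### 5.1 Reduction to packets

Put $S=-Y^TWY$. Solutions of (1.4) correspond to the functions

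$$
S(t)=\Psi+\int_t^1Y^TQY\,ds,
$$

where $\Psi\in\mathcal A$ and $Q$ is a measurable selection of $\mathcal Q$. Call this set of functions $\mathcal S$. It is equicontinuous, and it is compact in the uniform norm because the selections of $\mathcal Q$ form a weakly compact subset of $L^1$.

Inequality (1.2) becomes $S(t)aa\ge\langle b,a\rangle$. This is a closed condition on $S$, and it is trivial when $a=0$. As in the classical needle proof of the maximum principle, compactness reduces the problem to finitely many such conditions.

Fix, then, a packet with times in $\mathcal T$ and all $a_j\ne0$. Consider the compact convex sets

$$
\mathcal B_i:=\int_{t_i}^{t_{i+1}}Y^T\mathcal QY\,dt\quad(i<k),\qquad\mathcal B_k:=\mathcal A+\int_{t_k}^1Y^T\mathcal QY\,dt .
$$

For any $B_i\in\mathcal B_i$ there is $S\in\mathcal S$ with $S(t_j)=B_j+\dots+B_k$ for all $j$. It suffices to find $B_i\in\mathcal B_i$ such that

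$$
(B_j+\dots+B_k)\,a_ja_j\ge\langle b_j,a_j\rangle,\qquad j=1,\dots,k. \tag{5.1}
$$

If $E$ carries the critical velocities, we remove a null set from $\mathcal T$ so that always $a_j\in E$.

### 5.2 From half-spaces to the whole space

**Lemma 5.1.** *Let $a\in E\setminus\{0\}$. Let $G:E\to[-\infty,\infty)$ satisfy $G(0)\ge0$ and $G(z+sa)\ge G(z)$ for all $z\in E$ and $s\ge0$. If a compact convex set $\mathcal B$ dominates $G$ on the half-spaces of $E$, then some $B\in\mathcal B$ satisfies $Bzz\ge G(z)$ on all of $E$.*

*Proof.* Since $G(a)\ge0$, the compact convex set $\mathcal B^0=\{B\in\mathcal B\mid Baa\ge0\}$ is nonempty. Fix $\varepsilon>0$ and write $B^\varepsilon=B+\varepsilon\,\mathrm{Id}$. For $B\in\mathcal B^0$, the set

$$
P(B):=\{z\in E\mid\langle B^\varepsilon a,z\rangle>0\}
$$

is a half-space of $E$ containing $a$. Let $\Theta(B)$ be the set of elements of $\mathcal B$ that majorize $G$ on $P(B)$. It is nonempty and convex, and it lies in $\mathcal B^0$ because $a\in P(B)$. The graph of $\Theta$ is closed, since a point of $P(B)$ belongs to $P(B')$ for all $B'$ near $B$.

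By Kakutani's theorem [10], a set-valued self-map of a nonempty compact convex set in finite dimensions has a fixed point if it has closed graph and nonempty convex values. Take $B\in\Theta(B)$. Then $G(z)\le B^\varepsilon zz$ on $P(B)$.

For $z\in E\setminus P(B)$, put $s_0=-\langle B^\varepsilon a,z\rangle/B^\varepsilon aa\ge0$. This number minimizes $s\mapsto B^\varepsilon(z+sa)(z+sa)$, and $z+sa\in P(B)$ for $s>s_0$. Therefore

$$
G(z)\le\inf_{s>s_0}G(z+sa)\le B^\varepsilon(z+s_0a)(z+s_0a)\le B^\varepsilon zz .
$$

So $B^\varepsilon$ majorizes $G$ on $E$. Let $\varepsilon\to0$ and use the compactness of $\mathcal B$. $\square$

**Proposition 5.2.** *Let $a_j\in E\setminus\{0\}$. Let $g_i:E\to\mathbb R$ satisfy $g_i(0)=0$ and*

$$
\sum_{i=1}^kg_i(z_i)\ge\Gamma_k(\lambda)\qquad\text{for all }\lambda\in\mathbb R^k_+. \tag{5.2}
$$

*If each $\mathcal B_i$ dominates $g_i$ on the half-spaces of $E$, then (5.1) has a solution.*

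*Proof.* We choose $B_k,\dots,B_1$ in this order. Write $S_j=B_j+\dots+B_k$ and $S_{k+1}=0$. Suppose that $B_{j+1},\dots,B_k$ have been chosen so that

$$
\sum_{i\le j}g_i(z_i)+S_{j+1}z_jz_j\ge\Gamma_j(\lambda)\qquad\text{for all }\lambda\in\mathbb R_+^j. \tag{5.3}
$$

For $j=k$ this is (5.2).

Since $a_j\ne0$, there is $N\in\mathbf S(n)$ with $Na_j=b_j$. By (4.3),

$$
\Gamma_j(\lambda)-Nz_jz_j=\Gamma_{j-1}(\lambda)-Nz_{j-1}z_{j-1}.
$$

With the convention $\sup\emptyset=-\infty$, define

$$
G(z):=\sup\Big\{\Gamma_j(\lambda)-Nz_jz_j-\sum_{i<j}g_i(z_i)\ \Big|\ \lambda\in\mathbb R_+^j,\ z_j=z\Big\}.
$$

The quantity being maximized does not depend on $\lambda_j$. Hence $G(z+sa_j)\ge G(z)$ for $s\ge0$. Clearly $G(0)\ge0$.

By (5.3), $G(z)\le g_j(z)+(S_{j+1}-N)zz$, so the set $\mathcal B_j+S_{j+1}-N$ dominates $G$ on the half-spaces of $E$. Lemma 5.1 provides $B_j\in\mathcal B_j$ such that $S_j-N$ majorizes $G$ on $E$. In other words,

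$$
\sum_{i<j}g_i(z_i)+S_jz_jz_j\ge\Gamma_j(\lambda)\qquad\text{for all }\lambda\in\mathbb R_+^j .
$$

Taking $\lambda=(0,\dots,0,1)$ gives the $j$-th inequality in (5.1). Taking $\lambda_j=0$ gives (5.3) for $j-1$. $\square$

### 5.3 Proof of Theorem 3.1

Set

$$
g_i(z):=\int_{t_i}^{t_{i+1}}(L_t)''_+(\bar x(t);Y(t)z)\,dt+\mathbf 1_{\{i=k\}}\,\varphi''_-(\bar x(1);z).
$$

Fix $\lambda$, and in (4.4) let $h\to0$ along a sequence that realizes $\varphi''_-(\bar x(1);z_k)$. The integrands are bounded by $Cl(t)$, so Fatou's lemma gives (5.2).

Let $P$ be a half-space of $E$. Then $Y(t)P$ is a half-space of $Y(t)E$. By (ii), for a.e. $t$ the elements of $\mathcal Q(t)$ that majorize $(L_t)''_+(\bar x(t);\cdot)$ on $Y(t)P$ form a nonempty closed set. This set is measurable in $t$, because it suffices to test a countable dense subset of $P$. Integrating a measurable selection, and using (i) when $i=k$, we obtain an element of $\mathcal B_i$ that majorizes $g_i$ on $P$. Proposition 5.2 now yields (5.1). $\square$

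### 5.4 Proof of Theorem 3.5

The upper derivatives $(L_t)''_+$ may be too large for the sets (3.4), so we replace them by averages over scales.

**Step 1:** *There are homogeneous $C^{1,1}$ functions $g_i$, depending only on the times of the packet, such that (5.2) holds and $g_i/2$ has Hessians in $\mathcal B_i$.*

Put

$$
\bar g_{i,N}:=\frac1N\int_N^{2N}g_{i,e^{-s}}\,ds .
$$

By (2.1) and the Arzelà–Ascoli theorem, along one subsequence of $N\to\infty$ these functions converge locally uniformly on $\mathbb R^n$ to functions $g_i$, for $i=1,\dots,k$. Averaging (4.4) gives (5.2).

For $\mu>0$ we have $g_{i,h}(\mu z)=\mu^2g_{i,\mu h}(z)$. Hence $\bar g_{i,N}(\mu z)-\mu^2\bar g_{i,N}(z)=O(1/N)$, and $g_i$ is homogeneous.

Define $\mathcal B_{i,\varepsilon}$ like $\mathcal B_i$, with $\partial^2_\varepsilon$ in place of $\partial^2$. On a given ball, $g_{i,h}/2$ has Hessians in $\mathcal B_{i,\varepsilon}$ for small $h$, as one sees by mollifying under the integral sign. By (F3), $g_i/2$ has Hessians in $\mathcal B_{i,\varepsilon}$ on $\mathbb R^n$. Dominated convergence of the support functions shows that $\bigcap_\varepsilon\mathcal B_{i,\varepsilon}=\mathcal B_i$.

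**Step 2:** *Proof of (i).* Let $\dim E\le2$. By Proposition 5.2, it suffices to check (2.2) for $g=g_i$ and $\mathcal B=\mathcal B_i$. Let $(z_j)$ be a finite family in a half-space of $E$.

If the $z_j$ span a line, they are positive multiples of $z_1$. The function $s\mapsto g(sz_1)/2$ has second derivative $g(z_1)$ for $s>0$. By (F3), $g(z_1)=Bz_1z_1$ for some $B\in\mathcal B$, and (2.2) follows.

Otherwise there is an isomorphism $T:\mathbb R^2\to E$ such that $z_j=Ty_j$ and $\sum_jy_jy_j^T=\mathrm{Id}$. After a rotation, all $y_j$ have positive first coordinate. Let

$$
\mu:=\max_{B\in\mathcal B}\operatorname{tr}(T^TBT)=\max_{B\in\mathcal B}\sum_jBz_jz_j,\qquad\tilde g(y):=g(Ty)-\frac\mu2|y|^2 .
$$

By (F3), the Laplacian of $\tilde g$ is nonpositive. Writing $\tilde g=\varrho^2\gamma(\vartheta)$, this means that $\kappa:=-(\gamma''+4\gamma)\ge0$ a.e. Variation of constants gives

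$$
\gamma(\vartheta)=\gamma(0)\cos2\vartheta+\frac{\gamma'(0)}2\sin2\vartheta-\frac12\int_0^\vartheta\sin\big(2(\vartheta-s)\big)\,\kappa(s)\,ds .
$$

The integral is nonnegative for $|\vartheta|\le\pi/2$. Thus $\tilde g(y)\le Dyy$ on the right half-plane, for some traceless symmetric $D$. Since $\sum_j|y_j|^2=2$,

$$
\sum_jg(z_j)-\mu=\sum_j\tilde g(y_j)\le\operatorname{tr}D=0 .
$$

This is (2.2).

**Step 3:** *Proof of (ii).* Here we need (5.1) only for packets with $\pm(a_j,b_j)\in\widehat{\mathcal K}(t_j)$. Changing the sign of $(a_j,b_j)$ has the same effect as changing the sign of $\lambda_j$. So (5.2) holds for all $\lambda\in\mathbb R^k$.

Fix $c_1,\dots,c_k\ge0$ and take $\lambda_j=\sqrt{c_j}\,\zeta_j$, where $\zeta$ is a standard Gaussian vector in $\mathbb R^k$. Then $\mathbb E\,\Gamma_k(\lambda)=\sum_jc_j\langle b_j,a_j\rangle$. Regard $g_i(z_i)$ as a homogeneous function $\tilde g_i(\zeta)$. Euler's identity, Gaussian integration by parts and (F3) give

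$$
\mathbb E\,\tilde g_i=\frac12\mathbb E\langle\zeta,\nabla\tilde g_i\rangle=\frac12\mathbb E\operatorname{tr}D^2\tilde g_i\le\max_{B\in\mathcal B_i}\sum_{j\le i}c_j\,Ba_ja_j .
$$

Taking expectations in (5.2), we find $B_i\in\mathcal B_i$ with

$$
\sum_jc_j\big((B_j+\dots+B_k)a_ja_j-\langle b_j,a_j\rangle\big)\ge0 .
$$

The $c_j$ were arbitrary, so (F1) on $\mathcal B_1\times\dots\times\mathcal B_k$ gives (5.1). $\square$

## 6 Proofs of the sharpness results

### 6.1 Proof of Theorem 3.2

We keep the set $\mathcal S$ of Section 5.1, whose definition does not involve optimality. The construction orders the directions of a half-space so that each one can be separated from all earlier ones. Any use of two different directions can then be penalized.

**Proposition 6.1.** *Make the assumptions of Theorem 3.2. Fix $s\in(0,1]$ and put*

$$
\Phi_h(z):=\delta_h\varphi(\bar x(1);z)+\int_s^1\delta_hL_t(\bar x(t);Y(t)z)\,dt,\qquad g:=\liminf_{h\to0+}\Phi_h .
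$$

*Suppose that $a_1,\dots,a_k$ lie in a half-space of $\bar p(1)^\perp$ and that*

$$
\sum_jg(a_j)>\max_{S\in\mathcal S}\sum_jS(s)a_ja_j. \tag{6.1}
$$

*Then some test system refutes $(\mathcal A,\mathcal Q)$.*

*Proof.* **Step 1: the coefficients.** The function $g$ is continuous and homogeneous. Two vectors $a$ and $\mu a$ with $\mu>0$ can be replaced by $\sqrt{1+\mu^2}\,a$ without changing (6.1). We may thus assume that the $a_j$ lie on distinct rays. Choose numbers $\gamma_j<g(a_j)$ with

$$
\sum_j\gamma_j>\max_{S\in\mathcal S}\sum_jS(s)a_ja_j. \tag{6.2}
$$

Let $e$ be a unit vector with $\langle e,a_j\rangle>0$ for all $j$. Write $a_j=\langle e,a_j\rangle(e+y_j)$ with $y_j\perp e$. The $y_j$ are distinct, and we number them so that $|y_1|\le\dots\le|y_k|$. Put $\eta_j=|y_j|^2e-y_j$. Then $\langle\eta_j,a_j\rangle=0$, and for $i<j$,

$$
\langle\eta_j,e+y_i\rangle=|y_j|^2-\langle y_j,y_i\rangle\ge\tfrac12|y_j-y_i|^2>0 .
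$$

Set $b_j=\gamma_ja_j/|a_j|^2-K\eta_j$, and define $z_k$ and $\Gamma_k$ by (4.3). On the simplex $\{\lambda\ge0,\ \sum_j\lambda_j=1\}$, the coefficient of $K$ in $g(z_k)-\Gamma_k(\lambda)$ is

$$
2\sum_{i<j}\langle\eta_j,a_i\rangle\lambda_i\lambda_j .
$$

It is nonnegative and vanishes only at the vertices. At the $j$-th vertex, $g(z_k)-\Gamma_k(\lambda)=g(a_j)-\gamma_j>0$. By (F2), we can fix $K$ and $\varepsilon>0$ so that

$$
g(z_k)-\Gamma_k(\lambda)\ge3\varepsilon\Big(\sum_j\lambda_j\Big)^2\qquad\text{for all }\lambda\in\mathbb R_+^k. \tag{6.3}
$$

**Step 2: the system.** For a small $\alpha\in(0,s)$, divide $(s-\alpha,s)$ into consecutive open intervals $I_1,\dots,I_k$. Let $\chi_j\ge0$ be continuous and positive exactly on $I_j$. With $\nu=\bar p(1)/|\bar p(1)|^2$, consider the test system

$$
\dot x=F(t,x)+u\sum_j\chi_j(t)\,Y(t)\big(a_j+\langle b_j,z\rangle\nu\big),\qquad z:=Y(t)^{-1}(x-\bar x(t)).
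$$

On $I_j$, inequality (3.3) reads $S(t)a_ja_j\ge\gamma_j$. By (6.2) and the equicontinuity of $\mathcal S$, if $\alpha$ is small then no $S\in\mathcal S$ satisfies all these inequalities.

**Step 3: optimality.** Let $(x,u)$ be a process of this system with $\|z\|_\infty$ small. Put

$$
\lambda_j=\int_0^1u\chi_j\,dt,\qquad h=\sum_j\lambda_j,\qquad z^0(t)=\int_0^tu\sum_j\chi_ja_j\,d\tau .
$$

By (H)(b),

$$
\|z-z^0\|_\infty\le C\big(\|z\|_\infty^2+h\|z\|_\infty\big).
$$

Since $\langle e,a_j\rangle>0$, we also have $h/C\le\|z^0\|_\infty\le Ch$. For small $\|z\|_\infty$, it follows that $h$ and $\|z\|_\infty$ are comparable and that $\|z-z^0\|_\infty=O(h^2)$. If $h=0$, then $x=\bar x$.

Let $h>0$. In (4.2) we have $\langle\bar p,d\rangle=u\sum_j\chi_j\langle b_j,z\rangle$, and direct integration gives

$$
2\int_0^1u\sum_j\chi_j\langle b_j,z^0\rangle\,dt=\Gamma_k(\lambda).
$$

The path $z^0$ vanishes before $s-\alpha$ and equals $z_k$ after $s$. Hence (4.1) and (4.2) imply

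$$
\frac2{h^2}\big(\varphi(x(1))-\varphi(\bar x(1))\big)\ge\Phi_h(z_k/h)-\Gamma_k(\lambda/h)-C_0\int_{s-\alpha}^sl\,dt-Ch ,
$$

where $C_0$ does not depend on $\alpha$. We take $\alpha$ so small that also $C_0\int_{s-\alpha}^sl\,dt\le\varepsilon$.

By (2.1), $\Phi_h\ge g-\varepsilon$ on any given bounded set once $h$ is small. By (6.3), the right-hand side above is then at least $\varepsilon-Ch>0$. Thus $(\bar x,0)$ is a strong local minimizer. $\square$

*Proof of Theorem 3.2.* For (i), take $s=1$ and a family that violates (2.2).

For (ii), given a finite family $(a_j)$ in a half-space of $\bar p(1)^\perp$, consider the integrable function

$$
D(t)=\sum_j(L_t)''_-(\bar x(t);Y(t)a_j)-\max_{Q\in\mathcal Q(t)}\sum_jQ\,(Y(t)a_j)(Y(t)a_j).
$$

By (2.2) and continuity, whenever domination fails at $t$, we have $D(t)>0$ for some family drawn from a fixed countable dense subset of $\bar p(1)^\perp$. So one family gives $D>0$ on a set of positive measure. By Lebesgue's differentiation theorem, $\int_s^TD\,dt>0$ for some $0<s<T\le1$.

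For the problem truncated at $T$, the fundamental matrix is $Y(t)Y(T)^{-1}$ and the terminal set is $\{0\}$. Fatou's lemma shows that the vectors $Y(T)a_j$ satisfy (6.1) for this problem. Proposition 6.1, applied on $[0,T]$, ends the proof. $\square$

### 6.2 Proof of Theorem 3.6

Write $x=(z,x_3)\in\mathbb R^2\times\mathbb R$. In both examples $x_0=0$, $\bar u=0$ and $\bar x=0$.

**Proof of (i).** Consider

$$
\dot x=\sum_{j=1}^3u_j\,(v_j,1),\quad u\in[0,1]^3,\qquad\varphi(x)=\psi_0(z)+K(x_3^2-|z|^2).
$$

With $\lambda_j=\int u_j$, the cost equals

$$
\psi_0\Big(\sum_j\lambda_jv_j\Big)+3K\sum_{i<j}\lambda_i\lambda_j .
$$

By (3.5) and (F2), for large $K$ it is positive whenever $\lambda\ne0$. So $\bar u$ is a global minimizer.

Here $\bar p=0$ and $\bar U(t)=U$. The solutions of (1.4) are the constants

$$
W=-(A\oplus0)-2K\operatorname{diag}(-1,-1,1),\qquad A\in\partial^2\psi_0(0).
$$

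Inequality (1.2) for the three velocities $(v_j,1)$ would give $Av_jv_j\ge0$ for all $j$, contrary to (3.5). To obtain $n=4$ and $\bar p\ne0$, add a state with $\dot x_4=0$ and add $x_4$ to the cost.

**Proof of (ii). Step 1: a building block.** Let $(w,e)$ be a basis of unit vectors of $\mathbb R^2$, with coordinates $z=\alpha w+\beta e$. For parameters $\tau,K>0$, define vectors and linear forms by

$$
(a_1,\dots,a_4)=(w,e,-e,-w),\qquad(c_1,\dots,c_4)=(2\tau\alpha,\ K\alpha+2\tau\beta,\ K\alpha,\ 0).
$$

Starting from $z=0$, run $\dot z=ua_j$, $\dot x_3=u\,c_j(z)$ for $j=1,\dots,4$ in turn, and let $\lambda_j$ be the integral of $u$ over phase $j$. The final value of $z$ is $(\lambda_1-\lambda_4)w+(\lambda_2-\lambda_3)e$, and $x_3$ increases by

$$
P(\lambda)=\tau(\lambda_1^2+\lambda_2^2)+K\lambda_1(\lambda_2+\lambda_3).
$$

The points obtained from $\lambda\in\mathbb R^4_+$ with $\lambda_1(\lambda_2+\lambda_3)=0$ form the cone $Z=\{\alpha\le0\}\cup\mathbb R_+w$.

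Fix $\vartheta_0\in(0,\pi/3)$ such that $\psi_0>0$ on the unit vectors with angles in $[0,\vartheta_0]$. We use two blocks. The first has $(w,e)=(v_2,v_3)$. The second, marked by primes, has $w'=v_1$ and $e'$ at angle $\vartheta_0$. In terms of angles,

$$
Z:\ [0,\pi]\cup\{4\pi/3\},\qquad Z':\ [\vartheta_0-\pi,\vartheta_0]\cup\{2\pi/3\}.
$$

So $Z\cap Z'$ corresponds to $[0,\vartheta_0]\cup\{2\pi/3,4\pi/3\}$. It contains $v_1,v_2,v_3$, and $\psi_0$ is positive on it except at the origin.

**Step 2: the problem.** Divide $[0,1]$ into nine consecutive equal intervals $I_1,\dots,I_9$. For $u\in[0,1]$, let

$$
(\dot z,\dot x_3)=
\begin{cases}
u\,(a_j,\ c_j(z)) & \text{on } I_j,\quad j=1,\dots,4,\\
(0,\ 9\psi_0(z)) & \text{on } I_5,\\
u\,(-a'_j,\ c'_j(z)) & \text{on } I_{10-j},\quad j=1,\dots,4,
\end{cases}
\qquad\varphi(x)=x_3+K'|z|^2 .
$$

All trajectories satisfy $|z|\le1$, so we may cut off $\psi_0$ for $|z|\ge2$ to meet (H).

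Put $\lambda_j=\int_{I_j}u$, $\mu_j=\int_{I_{10-j}}u$ and $z_*=z(1/2)$. Then $z_*$ and $z(1)$ are linear in $(\lambda,\mu)$, and $x_3(1)$ is continuous and homogeneous. We regard them as functions on $\mathbb R_+^8$. If $z(1)=0$, the last four intervals, read backward, reproduce the second block. Hence

$$
x_3(1)=P(\lambda)+P(\mu)+\psi_0(z_*)\qquad\text{when }z(1)=0. \tag{6.4}
$$

Let $\Omega=\lambda_1(\lambda_2+\lambda_3)+\mu_1(\mu_2+\mu_3)$. For $i=1,2,3$, choose $(\lambda^i,\mu^i)\in\mathbb R^8_+$ with $\Omega=0$, $z(1)=0$ and $z_*=v_i$. The corresponding values of $P$ do not depend on $K$. Fix $\tau>0$ so small that

$$
\sum_{i=1}^3\big(P(\lambda^i)+P(\mu^i)\big)<\frac3{40}. \tag{6.5}
$$

**Step 3: optimality.** Suppose that $z(1)=0$ and $\Omega=0$. Then $z_*\in Z\cap Z'$, so (6.4) is nonnegative. It vanishes only if $z_*=0$ and $\lambda_1=\lambda_2=\mu_1=\mu_2=0$, which forces $(\lambda,\mu)=0$.

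Apply (F2) on the part of the unit simplex of $\mathbb R^8_+$ where $z(1)=0$. We obtain $K$ such that $x_3(1)>0$ there. A second application, on the whole simplex, gives $K'$ such that $x_3(1)+K'|z(1)|^2>0$. Thus $\bar u=0$ is a global minimizer.

**Step 4: failure of (1.3).** We have $Y=\mathrm{Id}$, $\bar p=(0,0,-1)$ and $\bar U(t)=[0,1]$. Also $\mathcal Q(t)=9\,\partial^2\psi_0(0)\oplus0$ on $I_5$, and $\mathcal Q(t)=\{0\}$ elsewhere. Let $W$ solve (1.4) with the selection $Q$. By convexity, $\int_{I_5}Q\,dt=A\oplus0$ for some $A\in\partial^2\psi_0(0)$.

For a control with $z(1)=0$, integration by parts gives

$$
-\int_0^1\langle\xi+Wv,y\rangle\,dt=P(\lambda)+P(\mu)+\frac12Az_*z_* .
$$

By (3.5) and (6.5), the right-hand sides for the three points $(\lambda^i,\mu^i)$ have a negative sum. One of them is therefore negative. A small positive multiple of that point is realized by an admissible control, and this control violates (1.3). $\square$

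## References

[1] D. T. V. An and N. V. Tuyen, *On second-order optimality conditions for $C^{1,1}$ optimization problems via Lagrangian functions*, arXiv:2412.19557.

[2] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[3] L. Barbet, A. Daniilidis and P. Soravia, *Generalized Hessians of $C^{1,1}$-functions and second-order viscosity subjets*, SIAM J. Optim., 20 (2010), pp. 3040–3058.

[4] J.-M. Bony, *Principe du maximum dans les espaces de Sobolev*, C. R. Acad. Sci. Paris Sér. A, 265 (1967), pp. 333–336.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] H. Frankowska and D. Hoehener, *Pointwise second-order necessary optimality conditions and second-order sensitivity relations in optimal control*, J. Differential Equations, 262 (2017), pp. 5735–5772.

[7] R. Gabasov and F. M. Kirillova, *High order necessary conditions for optimality*, SIAM J. Control, 10 (1972), pp. 127–168.

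[8] J.-B. Hiriart-Urruty, J.-J. Strodiot and V. H. Nguyen, *Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data*, Appl. Math. Optim., 11 (1984), pp. 43–56.

[9] D. H. Jacobson, *A new necessary condition of optimality for singular control problems*, SIAM J. Control, 7 (1969), pp. 578–595.

[10] S. Kakutani, *A generalization of Brouwer's fixed point theorem*, Duke Math. J., 8 (1941), pp. 457–459.

[11] H. Lou, *Second-order necessary/sufficient conditions for optimal control problems in the absence of linear structure*, Discrete Contin. Dyn. Syst. Ser. B, 14 (2010), pp. 1445–1464.

[12] Z. Páles and V. Zeidan, *Generalized Hessian for $C^{1,1}$ functions in infinite dimensional normed spaces*, Math. Programming, 74 (1996), pp. 59–78.
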